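# On the Implicit Bias of Vanishing Initialization: Beyond a Single Leaky ReLU Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside the kernel regime, closed forms for the implicit bias under the square loss are known for linear networks and for one nonlinear neuron. Results for wider nonlinear networks require specially structured data. We obtain a closed form for two-layer leaky ReLU networks of any width, on almost every dataset with no more samples than dimensions. As the initialization vanishes, with any shape, constant step size SGD selects one of two explicit functions. Each is a single neuron whose weights are the minimum-norm solution of a linear system with transformed labels. We derive the exact high-dimensional test error, show that the learned network can be far from minimum norm, and extend the formula to deep networks with unbalanced initialization.

## 1 Introduction

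An overparameterized network can fit its training set in many ways, and the optimizer decides which function is learned. For large initialization and the square loss, this function is given by regression with the neural tangent kernel, or NTK (Chizat et al., 2019). For small initialization, where the features move, comparable formulas are scarce. The best understood case is the diagonal linear network (Woodworth et al., 2020).

Azulay et al. (2021) obtained two further formulas by writing gradient flow as a time-warped mirror flow. The first says that a two-layer *linear* network of any width, started near zero, learns the minimum $\ell_2$-norm predictor. Because a kernel predictor appears far from the NTK regime, they named this limit the *Anti-NTK regime*. The second describes a *single* leaky ReLU neuron, and was offered as a first step toward practical nonlinear networks.

Their method does not combine width with nonlinearity, since every neuron has its own time warp and its own activation pattern. Warping has been developed further (Kunin et al., 2024; Vega et al., 2026), but to our knowledge this gap remains. There are also obstructions: for ReLU, even one neuron has no nontrivial implicit regularizer (Vardi and Shamir, 2021).

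Progress on wide nonlinear networks has instead come from restricting the data, to orthogonal inputs (Boursier et al., 2022; Town et al., 2026) or to inputs correlated with a teacher neuron (Chistikov et al., 2023). Town et al. describe the implicit bias of two-layer ReLU regression as largely open.

**Our Contributions:** For leaky ReLU networks trained by stochastic gradient descent (SGD), we allow arbitrary width and generic data with $N\le d$ samples in dimension $d$.

- At vanishing initialization, SGD learns one of the two functions $x\mapsto\pm\sigma\big(x^\top X(X^\top X)^{-1}\sigma^{-1}(\pm y)\big)$. Convergence is proved, and the step size stays fixed in the limit (Section 4).
- The proof shows that the shared minibatch noise synchronizes the neurons. Its main tool transfers an anti-concentration estimate from one convenient dataset to almost every dataset (Section 5).
- A kernel version of the formula holds at every larger depth for a suitable initialization shape. From depth four it allows $N>d$ (Section 6).

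These results have three consequences, discussed in Section 7.

- When all weights vanish, the initialization shape can affect only the choice of sign.
- The squared norm of the learned weights can exceed the minimum by a factor of order $1/\rho$, where $\rho$ is the leak.
- The test error on Gaussian inputs has an exact limit, which can be of order $1/\rho^2$.

## 2 Preliminaries and Setup

The data are $X=(x_1,\dots,x_N)\in\mathbb R^{d\times N}$ and $y\in\mathbb R^N$, with $N\ge2$ and all labels nonzero. Except in Section 6, the inputs are linearly independent. The network is

$$f(x;\theta)=\sum_{i=1}^m a_i\,\sigma(w_i^\top x),\qquad \sigma(z)=\max(z,\rho z),\qquad 0<\rho<1,$$

with neurons $\theta_i=(a_i,w_i)$ and the convention $\sigma'(0)=\rho$.

At step $t$ we draw $B$ indices uniformly with replacement. Let $\omega_n(t)$ be the fraction equal to $n$. SGD on the square loss is

$$\theta(t+1)=\theta(t)+\eta\sum_n\omega_n(t)\,r_n(t)\,\nabla f(x_n;\theta(t)),\qquad r_n=y_n-f(x_n;\theta).$$

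We initialize at $\theta(0)=D\chi$. Here $\chi$ is a random vector with a density, independent of the batches, and $D$ is a positive diagonal matrix. Thus $\|D\|$ sets the scale, and the ratios between the entries of $D$ set the shape.

**Notation.** Norms are Euclidean or operator norms, and $\sigma^{-1}$ acts entrywise. We write $\xi_n=y_nx_n$, $G_{nk}=\xi_n^\top\xi_k$ and $\|f\|_\infty=\sup_{\|x\|\le1}|f(x)|$.

## 3 Background: The Implicit Bias of a Single Neuron

For $m=1$ and $|a(0)|\ge\|w(0)\|>0$, Azulay et al. (2021, Theorem 4) show that an interpolating limit of gradient flow is a KKT point of an explicit regularizer. As both weights vanish, the regularizer becomes $\|aw\|^{3/2}$.

Once the sign $s$ of $a$ is fixed, interpolation is a linear constraint on $\tilde w=|a|w$, namely $X^\top\tilde w=\sigma^{-1}(sy)$. Minimizing the regularizer for each sign gives

$$f_s(x)=s\,\sigma(\tilde w_s^\top x),\qquad \tilde w_s=X(X^\top X)^{-1}\sigma^{-1}(sy),\qquad s=\pm1. \tag{1}$$

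A wider network has many other interpolators, often of much smaller norm. We show that SGD still selects (1).

## 4 Two-Layer Leaky ReLU Networks

**Previous Results:** Maennel et al. (2018) observed that small initialization aligns neurons along a few directions. For orthogonal inputs, gradient flow on a sufficiently wide ReLU network reaches a minimum-norm interpolator (Boursier et al., 2022). At moderate width it comes within a constant factor (Town et al., 2026). Chistikov et al. (2023) prove a bias toward low rank when the inputs are correlated with a teacher neuron, and distinguish it from a bias toward low norm. Dana et al. (2025) and Lai et al. (2026) study weakly correlated or high-dimensional inputs.

For leaky ReLU *classification*, Lyu et al. (2021) treat symmetric separable data under a non-branching assumption, and Kou et al. (2023) treat nearly orthogonal data. Chen et al. (2023) and Liang et al. (2026) study reductions in effective width caused by SGD.

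**Our Results:** We need neither a teacher nor a bound on the correlations between inputs.

**Theorem 1.** *Fix $\rho\in(0,1)$. There is a threshold $\eta_0(X,y)>0$ with the following property. For every step size $\eta$ and batch size $B$ there is a Lebesgue-null set $\mathcal N$ of symmetric matrices such that, if $G\notin\mathcal N$ and $\eta\le\eta_0(X,y)$, then for every width $m$ and every $\varepsilon>0$,*

$$\lim_{\|D\|\to0}\ \Pr\Big[\theta(t)\text{ converges to an interpolator and }\min_{s=\pm1}\|f(\cdot;\theta(\infty))-f_s\|_\infty\le\varepsilon\Big]=1 .$$

Appendix A contains the proof. The map $(X,y)\mapsto G$ is a submersion on our datasets, so $G\notin\mathcal N$ for almost every $(X,y)$. The threshold $\eta_0$ does not depend on the width, the batch size or the initialization.

At $\rho=1$, both functions in (1) reduce to the minimum-norm linear predictor. The Anti-NTK regime therefore survives the nonlinearity: the network performs linear kernel regression on transformed labels.

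## 5 Synchronizing Neurons with Minibatch Noise

One SGD step acts on neuron $i$ by

$$\theta_i\mapsto M(g_i)\theta_i,\qquad M(g)=\begin{pmatrix}1&g^\top\\ g&I\end{pmatrix},\qquad g_i=\eta\sum_n\omega_n\,c_{i,n}\,r_nx_n, \tag{2}$$

where $c_{i,n}=\sigma'(w_i^\top x_n)$ are its *slopes*. Near the origin $r\approx y$, which leads to the *plateau process* for a neuron $u=(a,w)$:

$$u(t+1)=M\Big(\eta\sum_n\omega_n(t)c_n(t)\xi_n\Big)u(t). \tag{3}$$

In (3) we allow $c(t)\in\{\rho,1\}^N$ to be any function of the batches up to time $t$. The choice $c_n=\sigma'(w^\top x_n)$ gives the *true* slopes. A step is *pure for $n$* if its batch contains only sample $n$.

The argument has four parts.

1. **Contraction.** The matrices in (3) contract a fixed cone. Every neuron enters this cone or its negative. A long run of pure steps brings all neurons in one cone close together.
2. **Staying together.** Nearby neurons can separate only when a kink of $\sigma$ falls between them. We bound the probability of being close to a kink. This is easy when all entries of $G$ are positive. The bound can be expressed through determinants that are polynomial in $G$, and a Remez inequality then transfers it to almost every $G$.
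3. **One sign wins.** The lengths of pure runs spread out the relative size of the two groups. One group leaves the plateau while the other is negligible.
4. **Fitting.** The winning group acts as one neuron. It fits all the labels in a bounded number of steps, before the other group can grow.

The division into alignment and fitting phases follows Maennel et al. (2018), Lyu et al. (2021) and Boursier et al. (2022). Measuring growth along a separating vector is the perceptron argument, used for leaky ReLU by Brutzkus et al. (2018). Synchronization is classical for random contractions (Diaconis and Freedman, 1999), but our maps are discontinuous. Part 2 borrows the idea of combining a Diophantine bound with escape from subspaces from work on random walks in groups (Bourgain and Gamburd, 2008).

## 6 Deep Leaky ReLU Networks

Let the depth be $L=k+2\ge3$, and consider

$$f(x)=\sum_i a_i\,\sigma\big(w_i^\top\phi(x;U)\big),\qquad \phi(x;U)=\sigma(U_k\cdots\sigma(U_1x)).$$

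Initialize $U(0)=\Gamma\bar U$ and $\theta(0)=\Gamma^{-k/2}D\chi$. Train *all* layers by SGD with step size $\eta\Gamma^{-k}$. The initial function does not depend on $\Gamma$, so $\Gamma$ is a shape parameter. Let $\Phi$ have columns $\phi(x_n;\bar U)$.

**Theorem 2.** *Fix $\eta$ and $B$. Suppose that the $N$ vectors entering layer $k$ at initialization are linearly independent, and that this layer has at least $N$ units. For almost every $\bar U_k$ with $\eta\le\eta_0(\Phi,y)$, the conclusion of Theorem 1 holds in the limit $\lim_{\|D\|\to0}\liminf_{\Gamma\to\infty}$, with*

$$f_s(x)=s\,\sigma\Big(\phi(x;\bar U)^\top\Phi(\Phi^\top\Phi)^{-1}\sigma^{-1}(sy)\Big).$$

Appendix B contains the proof. The initialization now supplies the genericity, so the dataset need not be generic. For $L\ge4$, independence is required of hidden features rather than inputs, and $N$ may exceed $d$.

## 7 The Effect of Initialization Shape and Scale

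### 7.1 Shape

The limit in Theorem 1 is uniform over shapes: layers, neurons and individual weights may vanish at unrelated rates. All that the learned function can retain from the initialization is the sign $s$.

Neither sign can be dropped from the statement. The proof shows that if all neurons start in the cone $s\mathcal C$ of Appendix A.1, the limit is $f_s$. For Gaussian $\chi$ and $D=\alpha I$, each of these events has a positive probability independent of $\alpha$.

Shape has a larger effect when only the product of the layer norms vanishes. In Theorem 2 it freezes the lower layers, whose initial values then determine the kernel.

### 7.2 The norm of the solution

Take orthonormal inputs, and labels whose positive and negative parts have equal norm. Every network satisfies $\frac12\|\theta\|^2\ge\|f\|_\infty$, and for both signs

$$\|f_s\|_\infty=\|\tilde w_s\|\ge\frac{\|y\|}{\sqrt2\,\rho}.$$

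Since $\sigma(z)-\sigma(-z)=(1+\rho)z$, two neurons can interpolate with $\frac12\|\theta\|^2\le2\|y\|$. By continuity there is an open set of datasets on which, for $m\ge2$, the solution in Theorem 1 has squared norm at least $1/(3\rho)$ times the minimum. This contrasts with the ReLU results for orthogonal data quoted in Section 4.

### 7.3 The test error

Let $x\sim\mathcal N(0,I_d)$ and $z=\beta^\top x$ for a unit vector $\beta$. Suppose that $y$ depends on $x$ only through $z$, and that $(z,y)$ has a fixed density with finite second moments. Theorem 1 applies to almost every i.i.d. sample satisfying its step size condition.

**Proposition 1.** *Let $N/d\to\kappa\in(0,1)$, and put*

$$A_s=\kappa\,\mathbb E[z\,\sigma^{-1}(sy)],\qquad S_s^2=\frac{\kappa\,\mathbb E[\sigma^{-1}(sy)^2]-A_s^2}{1-\kappa}.$$

*The mean squared test error of $f_s$ converges in probability to*

$$\mathbb E\Big(y-s\,\sigma\big(A_sz+\sqrt{S_s^2-A_s^2}\;z'\big)\Big)^2,$$

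*where $z'$ is an independent standard Gaussian.*

Appendix C contains the proof. If $y$ is symmetric with unit variance, Cauchy–Schwarz gives $S_s^2\ge\kappa/(2\rho^2)$. The limiting error is then at least $(\sqrt\kappa/(2\rho)-1)^2$ whenever $\sqrt\kappa\ge2\rho$. For $\rho=0.01$ and $\kappa=1/4$ this bound is $576$, while the zero predictor has error $1$. Vanishing initialization can therefore be very harmful.

## 8 Conclusion

At vanishing initialization, the single-neuron formula of Azulay et al. describes SGD on leaky ReLU networks of every width. The result has limitations. It gives no useful rate in the initialization scale, because the proof waits for rare runs of batches. It does not give the probability of each sign, and its null set is not explicit. It also relies on sampling with replacement, and we do not claim it for full-batch gradient flow.

# Appendices

## A Proof of Theorem 1

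The component of $w_i$ orthogonal to the inputs is never updated, does not affect training, and vanishes with $D$. We discard it and take $d=N$, so that the $\xi_n$ form a basis.

Constants $C,c>0$ may change between lines. They may depend on the data and on $\rho,\eta,B,m$, but never on the initial state or on the choice of slopes. The set $\mathcal N$ is the union of the null sets excluded in Lemmas 3 and 4.

### A.1 An invariant cone

Let $R=\max_n\|\xi_n\|$. Let $v$ solve $v^\top\xi_n=1$ for all $n$, so that $R\|v\|\ge1$. We require $\eta_0\le1/(8R^3\|v\|^2)$. For $u=(a,w)$ put $P(u)=v^\top w$, and define the closed convex cone

$$\mathcal C=\Big\{(a,w):\ 0\le a\le2RP,\quad \|w\|^2-\frac{P^2}{2\|v\|^2}\le a^2\Big\}.$$

On $\mathcal C$ we have $\|w\|\le\sqrt2\,a$, so $a$, $P$ and $\|u\|$ are comparable. The interior of $\mathcal C$ contains $e_n=(1,\hat\xi_n)$, where $\hat\xi_n=\xi_n/\|\xi_n\|$.

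Call $M(g)$ *admissible* if $g=\eta\sum_nb_n\xi_n$ with $b_n\ge0$ and $\sum_nb_n\in[\rho/2,2]$. Plateau steps are admissible, and so are SGD steps with $r_n/y_n\in[1/2,2]$ for all $n$. Since $\|g\|\le1/4$, such a step changes norms by a factor in $[3/4,5/4]$.

Hilbert's metric on $\mathcal C\setminus\{0\}$ is

$$d_H(u,u')=\inf\{\log(\beta/\alpha):\ \alpha,\beta>0,\ u'-\alpha u\in\mathcal C,\ \beta u-u'\in\mathcal C\}.$$

For a product $\Pi$ of admissible matrices, which preserves $\mathcal C$ by the next lemma, this definition gives

$$\Big\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le Cd_H(u,u'),\qquad \Big|\log\frac{P(\Pi u)}{P(u)}-\log\frac{P(\Pi u')}{P(u')}\Big|\le d_H(u,u'). \tag{4}$$

All statements about $\mathcal C$ carry over to $-\mathcal C$ by linearity.

**Lemma 1.** *There are $q<1$ and a closed cone $\mathcal C_0\subset\operatorname{int}\mathcal C\cup\{0\}$ such that, for any product $\Pi$ of $t\ge1$ admissible matrices and nonzero $u,u'\in\mathcal C$:*

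1. *$\Pi u\in\mathcal C_0$ and $P(\Pi u)\ge e^{ct}P(u)$;*
2. *$d_H(\Pi u,\Pi u')\le q^t\min\{C,d_H(u,u')\}$;*
3. *$\|\Pi\|\le C\|\Pi u\|/\|u\|$ if $u\in\mathcal C_0$.*

*Proof.* Let $(a',w')=M(g)u$ and $h=v^\top g\in[\rho\eta/2,2\eta]$. Then $\|g\|\le hR$, $P'=P+ha$ and $|a'-a|\le\sqrt2hRa$. Hence $0<a'<2RP'$, and $P$ grows by a fixed factor. Also

$$\|w'\|^2-a'^2=\|w\|^2-a^2+a^2\|g\|^2-(g^\top w)^2. \tag{5}$$

Thus $\|w\|^2-a^2$ increases by at most $a^2h^2R^2$. Meanwhile $P^2/(2\|v\|^2)$ increases by at least $ha^2/(2R\|v\|^2)$, which is strictly larger. So the image lies in $\operatorname{int}\mathcal C$, and compactness gives $\mathcal C_0$.

The cone $\mathcal C_0$ has finite $d_H$-diameter $\Delta$. Birkhoff's theorem (1957) states that a cone-preserving linear map whose image has diameter at most $\Delta$ contracts $d_H$ by the factor $\tanh(\Delta/4)$. This proves part 2.

For part 3, if $\|z\|\le c\|u\|$ then $u\pm z\in\mathcal C$. Both vectors $\Pi(u\pm z)$ lie in $\mathcal C$ and have $P\le2P(\Pi u)$. Hence $\|\Pi z\|\le C\|\Pi u\|$. ∎

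**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be any basis with $\eta\|\xi_n\|\le1/4$, and let $\mathcal U$ be an open cone containing all $\pm e_n$. Every plateau process with nonzero start visits $\mathcal U$ by time $t$ with probability at least $1-Ce^{-ct}$, where the constants may depend on $\mathcal U$.*

*Proof.* A pure step for $n$ is a symmetric matrix. It multiplies $e_n$ by $1+\eta c_n\|\xi_n\|$ and has norm at most one on $e_n^\perp$. So if $|e_n^\top u|\ge c\|u\|$, a bounded run of these steps takes $u$ into $\mathcal U$, whatever the slopes.

If $u\ne0$ is orthogonal to every $e_n$, then $\hat\xi_n^\top w=-a$ for all $n$, so $a\ne0$. One pure step for sample 1 gives

$$e_2^\top u'=-a\eta c_1\|\xi_1\|(1-\hat\xi_1^\top\hat\xi_2)\ne0.$$

By compactness of the sphere, every state therefore has a sequence of batches of uniformly bounded length that takes it into $\mathcal U$ for all slopes. This sequence has probability bounded below. Repeat over consecutive blocks of steps. ∎

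### A.2 Distance from the kinks

Define the margin $\mu(u)=\min_k|\xi_k^\top w|/\|u\|$.

**Lemma 3.** *For almost every $G$, every plateau process with nonzero start satisfies*

$$\Pr\big[\mu(u(t))\le e^{-t^{3/4}}\big]\le Ce^{-ct^{1/4}}.$$

*Proof.* It suffices to prove $\Pr[\mu(u(\ell))\le e^{-\ell^3}]\le Ce^{-c\ell}$. The lemma then follows by conditioning on the first $t-\ell$ steps, with $\ell=\lfloor t^{1/4}\rfloor$.

In the coordinates $a$ and $\zeta_k=\xi_k^\top w$, the process is

$$a'=a+\eta\sum_n\omega_nc_n\zeta_n,\qquad \zeta_k'=\zeta_k+\eta a\sum_n\omega_nc_nG_{kn}. \tag{6}$$

For a given list of $\ell$ batches and slopes, $\zeta_k(\ell)=\varphi(G)\psi$. Here $\psi\in\mathbb R^{N+1}$ is the initial coordinate vector, and the row $\varphi$ is polynomial in $G$ of degree at most $\ell$. Let $\mathcal P_\ell$ be the set of determinants formed from $N+1$ such rows. It has at most $C_1^\ell$ elements, each of degree at most $n_\ell=(N+1)\ell$.

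*Transfer.* Fix a positive definite matrix $G'$ with positive entries and $\eta^2G'_{nn}\le1/16$. The Remez inequality of Brudnyi and Ganzburg (1973) states that, for a polynomial $p$ of degree at most $n$, a convex body $\mathcal B\subset\mathbb R^k$ and a subset $E\subset\mathcal B$ of positive measure,

$$\sup_{\mathcal B}|p|\le(4k|\mathcal B|/|E|)^n\sup_E|p|.$$

Take $\mathcal B$ to be a ball of symmetric matrices containing $G'$. For $p\in\mathcal P_\ell$, the subset of $\mathcal B$ on which $|p(G)|<\tau^{n_\ell}|p(G')|$ then has measure at most $4k\tau|\mathcal B|$. Choose $\tau=(2C_1)^{-\ell}$, apply Borel–Cantelli, and exhaust the space by balls. For almost every $G$ and all sufficiently large $\ell$,

$$|p(G')|\le e^{C\ell^2}|p(G)|\qquad\text{for all }p\in\mathcal P_\ell. \tag{7}$$

*A common approximate null vector.* Fix the process, with $\|\psi\|=1$. Call a sequence of $\ell$ batches *bad* if it gives $\mu(u(\ell))\le e^{-\ell^3}$. Attach to it the row $\varphi$ for its slopes and an offending index $k$. Each attached row satisfies

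$$\|\varphi(G)\|\le C^\ell,\qquad |\varphi(G)\psi|\le C^\ell e^{-\ell^3}.$$

Any $N+1$ attached rows therefore have determinant at most $C^\ell e^{-\ell^3}$ in modulus at $G$. By (7), their determinant at $G'$ is at most $e^{-\ell^3/2}$ in modulus for large $\ell$.

Choose $N+1$ attached rows at $G'$ greedily, each as far as possible from the span of those already chosen, allowing repetitions. The distances are nonincreasing, and their product is the modulus of a determinant. So every attached row lies within $e^{-\ell^3/(2N+2)}$ of the span of the first $N$. A unit vector $\psi'$ orthogonal to that span satisfies

$$|\varphi(G')\psi'|\le e^{-\ell^3/(2N+2)}\qquad\text{for every bad sequence.} \tag{8}$$

*Escape for positive data.* The vector $\psi'$ is deterministic. Run (6) with matrix $G'$ from $\psi'$, using the same slopes as functions of the batches. This is a plateau process for a basis with Gram matrix $G'$.

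Let $\mathcal U$ consist of the states whose coordinates all have the same sign and exceed $c$ times the norm in modulus. For small $c$ it contains all $\pm e_n$, because $G'$ has positive entries. After a visit to $\mathcal U$, (6) can only increase the modulus of each coordinate. A visit by time $\ell$ thus forces $|\zeta_k(\ell)|\ge c2^{-\ell}$ for all $k$.

For large $\ell$, (8) shows that no bad sequence makes such a visit. By Lemma 2, the bad sequences have total probability at most $Ce^{-c\ell}$. ∎

### A.3 Synchronization and the selection of one sign

**Lemma 4.** *For almost every $G$, the following holds uniformly over nonzero initial neurons. Run $m$ plateau processes with true slopes and common batches. Let $\gamma>0$ and $H>1$.*

1. *There is $t_0$ such that, with probability at least $1-\gamma$, at all times $t\ge t_0$ every neuron lies in $\pm\mathcal C_0$ and neurons in the same cone have the same slopes.*
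2. *There is $t_H$ such that, for every $\nu>0$, the following has probability at most $\gamma$: at some time $t\ge t_H$, a neuron in $\mathcal C$ and a neuron in $-\mathcal C$ both have norm in $[\nu/H,\nu H]$.*

*Proof.* Consider the *reference processes*, started at $\pm e_n$ with true slopes. For fixed batches and slopes, each $\zeta_k(t)$ is analytic in positive definite $G$ and nonzero at $G'$. Hence, for almost every $G$, none of these countably many functions vanishes. Together with Lemma 3 and Borel–Cantelli, this gives $\inf_tq^{-t}\mu(u(t))>0$ almost surely for every reference process.

Suppose a neuron starts within Hilbert distance $\delta$ of $\pm e_n$. As long as it has the slopes of the reference, their directions differ by at most $Cq^t\delta$. Let $E_\delta$ be the event that every such neuron has the slopes of its reference forever. Induction on $t$ shows that $\Pr(E_\delta)\to1$ as $\delta\to0$.

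*Part 1.* By Lemma 2, all neurons enter $\pm\mathcal C$ at a time $\tau_0'$ with uniformly bounded tails. Wait next for $k$ consecutive pure steps for sample 1. These preserve the ray of $e_1$, so by Lemma 1 all neurons end within $\delta=Cq^k$ of $\pm e_1$. Apply $E_\delta$ to the subsequent batches, with $k$ large.

*Part 2.* Fix an integer $J$. Let $n_j=1$ for odd $j$ and $n_j=2$ for even $j$. For $j=1,\dots,2J$, define:

- $\tau_j$, the first time at or after $\tau'_{j-1}+k$ at which the last $k$ steps were pure for $n_j$;
- $L_j$, the number of further consecutive pure steps for $n_j$, and $\tau'_j=\tau_j+L_j$;
- $W_j$, the batches from $\tau_j'$ to $\tau_{j+1}$, where $W_{2J}$ is the whole remaining sequence.

The $\tau_j$ are stopping times and the $L_j$ are nondegenerate geometric variables. The past at $\tau_1$ and the variables $L_1,W_1,\dots,L_{2J},W_{2J}$ are independent. Choose $k$ so large that $4J\delta\le1$ and that $E_\delta$ holds after every $\tau_j$ with probability at least $1-\gamma/3$.

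Condition on the past at $\tau_1$. For a pair of neurons $u\in\mathcal C$ and $u'\in-\mathcal C$, put $Z=(\log P(u),\log P(-u'))$. During each of the $L_j$ extra steps, the references $\pm e_{n_j}$ stay on their rays, and their logarithmic sizes increase by $\Delta_{n_j}$, where

$$\Delta_n=\Big(\log\big(1+\eta\|\xi_n\|\sigma'(y_n)\big),\ \log\big(1+\eta\|\xi_n\|\sigma'(-y_n)\big)\Big).$$

Their further growth until $\tau_{j+1}$ depends only on $W_j$. On the events $E_\delta$, (4) therefore gives

$$\|Z(\tau'_{2J}+t)-Z^\circ(t)-S\|\le1\quad\text{for all }t\ge0,\qquad S=\sum_jL_j\Delta_{n_j}.$$

Here $Z^\circ$ is determined by $Z(\tau_1)$ and the $W_j$, so it is independent of $S$. Each of its coordinates increases by at least $c$ per step.

The vectors $\Delta_1,\Delta_2$ are linearly independent for almost every $G$. If $y_1y_2<0$, they lie on opposite sides of the diagonal in the positive quadrant. Otherwise, use that $b\mapsto\log(1+\rho b)/\log(1+b)$ is analytic and nonconstant.

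A sum of $J$ i.i.d. geometric variables has atoms of size at most $C/\sqrt J$. Thus $S$ lies in any given ball of fixed radius with probability $O(1/J)$. By Chebyshev's inequality, $\|S-\mathbb ES\|\le J^{3/4}$ except with probability $O(J^{-1/2})$.

If both norms lie in $[\nu/H,\nu H]$, then $Z^\circ(t)+S$ lies in a ball of radius $C_H$ around $(\log\nu,\log\nu)$. Given $Z^\circ$, only $O_H(J^{3/4})$ values of $t$ are compatible with this and with $\|S-\mathbb ES\|\le J^{3/4}$. A union bound over these times and over pairs of neurons gives probability $O_H(J^{-1/4})$.

Choose $J$ to make this at most $\gamma/3$. Finally choose $t_H$ with $\Pr[\tau'_{2J}>t_H]\le\gamma/3$. ∎

### A.4 A single neuron fits the data

**Lemma 5.** *There are $\eta_0,\nu_0>0$ and a compact set $\mathcal M_1$ of interpolating neurons, depending only on the data and $\rho$, with the following property. For $\eta\le\eta_0$, $\nu\le\nu_0$ and $\tau,\gamma>0$ there is $\Lambda$ such that width-one SGD, started at any $u\in\pm\mathcal C$ with $\nu/2\le\|u\|\le5\nu$, comes within $\tau$ of $\mathcal M_1$ in at most $\Lambda$ steps with probability at least $1-\gamma$.*

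*Proof.* In this proof $C$ depends only on the data and $\rho$. By the symmetry $(a,y)\mapsto(-a,-y)$, assume $u\in\mathcal C$. Put $w^*=\tilde w_+$ and

$$V(a,w)=\tfrac13a^3-w^{*\top}w.$$

For a balanced neuron this is, up to an additive constant, the Bregman divergence of the warped potential $\frac23\|\tilde w\|^{3/2}$ of Azulay et al. We also track the imbalance $a^2-\|w\|^2$, which gradient flow would conserve (Du et al., 2018).

*Growth.* Fix a small $p_0>0$, depending only on the data. While $P\le p_0$, all steps are admissible. Hence $P$ reaches $[p_0,2p_0]$ within a number of steps bounded in terms of $\nu$ and $\eta$.

The increments of $w$ are nonnegative combinations of the $\xi_n$, and $w^{*\top}\xi_n=y_n\sigma^{-1}(y_n)\ge y_{\min}^2$, where $y_{\min}=\min_n|y_n|$. At the end of this phase, for small $p_0$ and then small $\nu_0$,

$$V\le Cp_0^3-y_{\min}^2p_0+C\nu\le-c_0,\qquad c_0=y_{\min}^2p_0/2.$$

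By (5), each step lowers the imbalance by at most $a^2h^2R^2\le C\eta(P'-P)$. So the imbalance is at least $-C(\nu^2+\eta)$.

*Fitting.* We claim that $V\le-c_0$ and $\|w\|\le2a$ from now on. These inequalities imply

$$\|w\|\ge c_1:=c_0/\|w^*\|,\qquad c_1/2\le a\le\sqrt{6\|w^*\|},$$

so they define a compact set. Let $Q=\sum_n\omega_nr_n^2$. Since $r_n=\sigma(w^{*\top}x_n)-\sigma(aw^\top x_n)$ and $\sigma$ is increasing and 1-Lipschitz, the vector $g$ in (2) satisfies

$$g^\top(w^*-aw)\ge\rho\eta Q,\qquad \|g\|^2\le C\eta^2Q.$$

For small $\eta_0$, one step from the compact set keeps $a>0$ and gives

$$V'-V=-a\,g^\top(w^*-aw)+a(g^\top w)^2+\tfrac13(g^\top w)^3\le-\tfrac14\rho c_1\eta Q.$$

Up to and including a putative first exit, it follows that $\eta\sum_tQ(t)\le C$. By (5), the imbalance loses at most another $C\eta$. At the new iterate we still have $V\le-c_0$, hence $\|w\|\ge c_1$, and

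$$a^2\ge\|w\|^2-C(\nu^2+\eta)\ge\|w\|^2/4$$

for small $\eta_0,\nu_0$. So there is no exit, which proves the claim.

Since $\mathbb E[Q(t)\mid\text{past}]=\|r(t)\|^2/N$, the expected sum of $\|r(t)\|^2$ over this phase is at most $C/\eta$. On the compact set, a small residual forces closeness to the interpolators in that set. Let $\mathcal M_1$ consist of these interpolators, for both signs, and apply Markov's inequality. ∎

### A.5 From the plateau to the trained network

Let

$$\mathcal M=\{(b_1u,\dots,b_mu):\ u\in\mathcal M_1,\ b\ge0,\ \|b\|=1\}.$$

Every point of $\mathcal M$ computes $f_+$ or $f_-$. At such a point, with $u=(a,w)$ and slopes $c$, the Jacobian $J$ of the training predictions satisfies

$$JJ^\top=\operatorname{diag}(c)\,X^\top(a^2I+ww^\top)X\operatorname{diag}(c).$$

This matrix is bounded above and below independently of $m$. Decrease $\eta_0$ so that $\eta_0JJ^\top\preceq I$.

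The pre-activations of $u$ are bounded away from zero. So, within distance $\delta$ of this point, neuron $i$ either has slopes $c$ or has $b_i\le C\delta$. In both cases the Jacobian is within $C\delta$ of $J$, and Lemma 6 applies.

Fix $\gamma>0$. We obtain $\tau>0$ such that, once SGD is within $2\tau$ of $\mathcal M$, the event in Theorem 1 has conditional probability at least $1-\gamma$. It remains to show that SGD reaches this neighborhood with probability $1-O(\gamma)-o(1)$.

**Step 1: Isolating a random scale.** Dilation is continuous in $L^1$. Multiplying $\chi$ by an independent $\lambda$, uniform on a sufficiently short interval $I=[1,1+\gamma']\subset[1,2]$, therefore changes its law by at most $\gamma$ in total variation.

After conditioning on $\chi$, we may start from $\lambda\theta^0$, where $\theta^0$ is deterministic and all its neurons are nonzero. Below, $o(1)$ refers to convergence in probability as $\|\theta^0\|\to0$, uniformly in its direction.

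Fix a large $t_1$. For each $\lambda$, the slopes used by SGD in its first $t_1$ steps form a function $\pi$ of the batches. There are finitely many such functions, and they partition $I$ into sets $I_\pi$.

Fix $\pi$. Let $\bar\theta_i(t)$ be the plateau processes from $\theta_i^0$ that use $\pi$ before time $t_1$ and true slopes afterward. They do not depend on $\lambda$. All the bounds below are uniform in $\pi$.

**Step 2: Margins before the escape.** For a small $\nu>0$, let $T_j$ be the first time that $\|\bar\theta\|\ge4^{-j}\nu$, and put $T=T_0$. One step increases the norm by a factor of at most $5/4$. Hence $T\to\infty$ as $\theta^0\to0$, and $T-T_j\ge2j$ whenever $T_j>0$.

Apply Lemma 3 at time zero and at the stopping times $T_j$. For large $t_1$, chosen independently of $\nu$, with probability at least $1-\gamma$ every neuron satisfies

$$\mu(\bar\theta_i(t))>e^{-t^{3/4}}\quad(t\ge t_1),\qquad \mu(\bar\theta_i(T_j+s))>e^{-s^{3/4}}\quad(s\ge j\ge t_1). \tag{9}$$

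With probability at least $1-\gamma$, Lemma 4(1) holds from some deterministic time $t_0\ge t_1$. Work on both events. Write $K$ for constants that may depend on $t_0$ and $t_1$, but not on $\nu$ or $\theta^0$.

Let $\Pi_i(t,s)$ be the product of neuron $i$'s plateau matrices from time $s$ to time $t$. Lemma 1 gives, for $s\le t$,

$$\|\bar\theta(s)\|\le Ke^{-c(t-s)}\|\bar\theta(t)\|,\qquad \|\Pi_i(t,s)\|\le K\frac{\|\bar\theta_i(t)\|}{\|\bar\theta_i(s)\|}. \tag{10}$$

In particular $T-T_j\le Kj$ for $j\ge1$.

For $t_1\le t\le T$, take $j=\max(T-t,t_1)$. Use the first bound in (9) if $T_j=0$, and the second otherwise. In both cases, with $c$ as in (10),

$$\mu(\bar\theta_i(t))\ge e^{-(Kj)^{3/4}}\ge K^{-1}e^{-2c(T-t)}, \tag{11}$$

where $K$ is enlarged in the last inequality.

**Step 3: Comparison with SGD.** Let $\Theta(t;\lambda)$ be the SGD recursion from $\lambda\theta^0$ with its slopes prescribed to be those of $\bar\theta$, both in the predictions and in the gradients. It is polynomial in $\lambda$, so we may take $\lambda$ complex. Neuron $i$ follows its plateau recursion with an added error of norm at most $C\|\Theta\|^2\|\Theta_i\|$.

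Let $|\lambda|\le3$ and $t\le T$, and suppose that $\|\Theta_i(s)\|\le4\|\bar\theta_i(s)\|$ for all $i$ and $s<t$. Summing the propagated errors with (10) gives

$$\frac{\|\Theta_i(t;\lambda)-\lambda\bar\theta_i(t)\|}{\|\bar\theta_i(t)\|}\le K\sum_{s<t}\|\bar\theta(s)\|^2\le K\nu^2e^{-2c(T-t)}. \tag{12}$$

Now fix $\nu\le\nu_0$ sufficiently small. Then (12) closes the induction. By (11), for $\lambda\in I_\pi$ the prescribed slopes are also the true slopes of $\Theta$. So $\Theta$ equals actual SGD up to time $T$.

By (12), the actual neurons lie in $\pm\mathcal C$ at time $t_0$. Until $T$ the network has norm at most $5\nu$, so its steps are admissible. Neurons in the same cone are multiplied by the same matrices. Their directions at time $T$ therefore differ by at most $Cq^{T-t_0}=o(1)$.

Let the *leader* $i_*$ maximize $\|\bar\theta_i(T)\|$. This norm lies in $[\nu/\sqrt m,2\nu]$. Applying Lemma 4(2) with arbitrarily large $H$ shows that all neurons in the opposite cone are $o(1)$ at time $T$. Hence

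$$\theta_i(T)=b_iu(T)+o(1),\qquad u(t):=\theta_{i_*}(t)/b_{i_*}. \tag{13}$$

Here $b$ is the unit vector with $b_i$ proportional to $\|\theta_i(T)\|$ in the leader's cone and zero elsewhere. Moreover $u(T)\in\pm\mathcal C$ and $\nu/2\le\|u(T)\|\le5\nu$.

Take $\Lambda$ from Lemma 5.

**Step 4: The leader avoids the kinks.** There are finitely many lists of slopes for all neurons during the next $\Lambda$ steps. Continue both $\bar\theta$ and $\Theta$ with each list. For $T\le t\le T+\Lambda$ and $k\le N$, consider the pre-activation

$$p(\lambda)=\xi_k^\top w_{i_*}(t;\lambda)$$

of the leader in $\Theta$. By (12), these polynomials are bounded on $|\lambda|\le3$, uniformly in $\theta^0$. Their derivatives at zero are $p'(0)=\xi_k^\top\bar w_{i_*}(t)$.

Since $T$ is a stopping time, every continuation of $\bar\theta$ consists of plateau processes. Apply Lemma 3 to all of them at $T_j$, for one large fixed $j$. With probability at least $1-\gamma$, all margins at time $T_j+s$ exceed $e^{-s^{3/4}}$ for every $s\ge j$.

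For small $\theta^0$ we have $2j\le t-T_j\le Kj+\Lambda$. Also $\|\bar\theta_{i_*}(t)\|\ge2^{-\Lambda}\nu/\sqrt m$. So all the numbers $|p'(0)|$ have a positive lower bound independent of $\theta^0$.

By Lemma 7, we can choose $\delta>0$ such that all $|p(\lambda)|\ge\delta$ outside a set of $\lambda$ of arbitrarily small measure. Make this measure at most $\gamma|I|$ after summing over $\pi$. Actual SGD follows one of the lists. Thus, outside these exceptional events,

$$|\xi_k^\top w_{i_*}(t)|\ge\delta\qquad\text{for all }k\text{ and }T\le t\le T+\Lambda. \tag{14}$$

**Step 5: The network follows one neuron.** Put $z_i(t)=\theta_i(t)-b_iu(t)$. If neuron $i$ has the leader's slopes, the next step multiplies $z_i$ by a bounded matrix. If it does not, (14) gives $b_i\delta\le R\|z_i\|$, so the entire neuron is $O(\|z_i\|/\delta)$. In either case

$$\|z_i(t+1)\|\le C_{\Lambda,\delta}\|z_i(t)\|.$$

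By (13), all $z_i$ remain $o(1)$ until time $T+\Lambda$.

Since $\sum_ib_i^2=1$, the predictions of the network differ from those of the single neuron $u(t)$ by $o(1)$. So $u(t)$ follows width-one SGD with an error $o(1)$ per step. By (14) it stays a fixed distance from the kinks, and away from the kinks the update is locally Lipschitz. It therefore stays within $o(1)$ of exact width-one SGD started at $u(T)$.

The batches after $T$ are independent of $u(T)$. By Lemma 5, that exact trajectory comes within $\tau$ of $\mathcal M_1$ except with probability $\gamma$. The full network then comes within $2\tau$ of $\mathcal M$. The total failure probability is $O(\gamma)+o(1)$, and $\gamma$ was arbitrary. ∎

## B Proof of Theorem 2

The pre-activations of layer $k$ are a surjective linear function of $\bar U_k$, and $\sigma$ is bi-Lipschitz. So, for almost every $\bar U_k$, the matrix $\Phi$ has full column rank and the matrix $G$ of the dataset $(\Phi,y)$ lies outside $\mathcal N$. Theorem 1 then applies to the model with frozen features.

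Put $\theta'=\Gamma^{k/2}\theta$ and $U'=U/\Gamma$. By homogeneity, these variables represent the same function. They follow SGD with step sizes $\eta$ and $\eta\Gamma^{-L}$ respectively, starting from $D\chi$ and $\bar U$.

In the frozen model, almost surely no pre-activation of the last hidden layer is ever zero. Indeed, for fixed batches and slopes each one is a polynomial in $\chi$. Its linear part is nonzero because the plateau matrices are invertible. Consequently, for fixed $D$ and any fixed number of steps, the rescaled deep trajectory converges almost surely to the frozen one as $\Gamma\to\infty$.

By Appendix A.5, for small $D$ and at a sufficiently large fixed time, the frozen trajectory is with high probability as close to $\mathcal M$ as we wish. The same therefore holds for $\theta'$ when $\Gamma$ is large.

In the variables $(\theta',U'')$, with $U''=\Gamma^{L/2}U'$, all step sizes equal $\eta$ and the Jacobian with respect to $U''$ is $O(\Gamma^{-L/2})$. Lemma 6 applies with the Jacobian $J$ of Appendix A.5 padded by zeros. It gives convergence to a nearby interpolator, with $U'-\bar U=O(\Gamma^{-L/2})$. The limiting function is therefore as close as required to one of the stated $f_s$. ∎

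## C Proof of Proposition 1

Put $\mathbf z=X^\top\beta$ and $\mathbf t=(\sigma^{-1}(sy_n))_n$. Then $X^\top X=\mathbf z\mathbf z^\top+W$, where $W$ is Wishart with $d-1$ degrees of freedom and is independent of $(\mathbf z,\mathbf t)$.

For a fixed nonzero vector $p$, the ratio $\|p\|^2/(p^\top W^{-1}p)$ is $\chi^2$ with $d-N$ degrees of freedom. Put $\kappa'=\kappa/(1-\kappa)$. Polarization and the law of large numbers give, in probability,

$$\mathbf z^\top W^{-1}\mathbf z\to\kappa',\qquad \mathbf z^\top W^{-1}\mathbf t\to\kappa'\,\mathbb E[z\sigma^{-1}(sy)],\qquad \mathbf t^\top W^{-1}\mathbf t\to\kappa'\,\mathbb E[\sigma^{-1}(sy)^2].$$

The Sherman–Morrison formula now yields

$$\beta^\top\tilde w_s=\mathbf z^\top(X^\top X)^{-1}\mathbf t\to A_s,\qquad \|\tilde w_s\|^2=\mathbf t^\top(X^\top X)^{-1}\mathbf t\to S_s^2.$$

For a Gaussian test input, the error is a continuous function of these two quantities, and its value at $(A_s,S_s^2)$ is the stated expression. ∎

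## D Auxiliary Lemmas

**Lemma 6.** *Let $J$ satisfy $k_0I\preceq JJ^\top\preceq\eta^{-1}I$ with $k_0>0$. There are $\epsilon_0,C>0$, depending only on $k_0,\eta,N$, with the following property. Let $F(\theta)$ be the vector of training predictions. Suppose that, on a closed ball of radius $2\delta$, the map $F(\theta)-J\theta$ is $\epsilon_0$-Lipschitz and the Jacobians used by SGD are within $\epsilon_0$ of $J$. If SGD starts in the concentric ball of radius $\delta$ with residual $r$, then it converges to an interpolator in the larger ball with probability at least $1-C\|r\|/\delta$.*

*Proof.* Let $K=JJ^\top$, $\Omega=\operatorname{diag}(\omega)$ and $\|r\|_*^2=r^\top K^{-1}r$. A step that stays in the ball satisfies

$$r'=(I-\eta K\Omega)r+O(\epsilon_0\|r\|).$$

Since $\eta\,\Omega K\Omega\preceq\Omega$,

$$\|(I-\eta K\Omega)r\|_*^2\le\|r\|_*^2-\eta\,r^\top\Omega r.$$

We have $\mathbb E\Omega=I/N$. So, for small $\epsilon_0$, the expectation of $\|r(t)\|_*$ on the event of no exit by time $t$ decays geometrically.

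Each step has length at most $C\|r(t)\|$. The expected path length, up to and including an exit, is therefore at most $C\|r\|$. An exit requires length at least $\delta$, and Markov's inequality bounds its probability. Without an exit, almost surely the path has finite length and the residual tends to zero. ∎

**Lemma 7.** *Fix $C,c>0$. Uniformly over holomorphic functions $p$ on $|\lambda|<3$ with $|p|\le C$ and $|p'(0)|\ge c$, the measure of $\{\lambda\in[1,2]:|p(\lambda)|<\delta\}$ tends to zero as $\delta\to0$.*

*Proof.* Otherwise there are $p_j$ and $\delta_j\to0$ for which these measures stay bounded below. By Montel's theorem, a subsequence converges locally uniformly to a holomorphic $p$ with $|p'(0)|\ge c$. The sets $\{|p|\le\delta\}\cap[1,2]$ then have measure bounded below for every $\delta>0$. So $p$ vanishes on a subset of $[1,2]$ of positive measure, which is impossible for a nonconstant holomorphic function. ∎
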